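# A SHORT PROOF OF THE PREDUAL THEOREM FOR TOTAL VARIATION REGULARIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hintermüller and Kunisch identified the Fenchel predual of a coercive least squares problem with total variation regularization as a box constrained quadratic problem in $H_0(\mathrm{div})$. A short, self-contained proof is given, valid on bounded open sets with continuous boundary in any dimension. Feasible fields are approximated by convex combinations of their own translates, which satisfy the constraints automatically. The rest follows by completing a square. On bounded Lipschitz domains the same approximation gives strong convergence of their regularized problems. An example shows that some assumption on the boundary is necessary.

**Key words.** total variation, predual, box constraints, density of convex sets, duality gap

**AMS subject classifications.** 49N15, 46E35, 94A08

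## 1. Introduction and notation.

Our subject is the minimization problem

$$\min_{u\in L^2(\Omega)}\ E(u):=\frac12|Ku-f|^2+\frac\alpha2|u|^2+\beta\int_\Omega|Du|. \tag{1.1}$$

Here $|\cdot|$ and $(\cdot,\cdot)$ are the norm and inner product of $L^2$, and the data are $f\in L^2(\Omega)$, $K\in\mathcal L(L^2(\Omega))$, $\alpha\ge0$, and $\beta>0$. We require that $B=\alpha I+K^*K$ have a bounded inverse, which means that $\alpha>0$ or $K^*K$ is invertible. The total variation is defined by

$$\beta\int_\Omega|Du|=\sup_{q\in S_0}\,(u,-\operatorname{div}q),\qquad S_0=\{q\in C_0^\infty(\Omega)^d:\ q(x)\in[-\beta,\beta]^d\text{ for all }x\}. \tag{1.2}$$

The set $\Omega\subset\mathbb R^d$ is open and bounded, so $E$ is finite exactly on $BV(\Omega)\cap L^2(\Omega)$. On a planar Lipschitz domain this space is $BV(\Omega)$. We assume only that $\Omega$ has *continuous boundary*: each boundary point has an open neighborhood $U$ such that, in suitable orthonormal coordinates $x=(x',x_d)$,

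$$\Omega\cap U=\{x\in U:\ x_d>g(x')\}\quad\text{with } g \text{ continuous}. \tag{1.3}$$

Problem (1.1) goes back to [17]. For simply connected planar Lipschitz domains, Hintermüller and Kunisch [10, Theorem 2.2] identified it as the Fenchel dual of a quadratic problem over

$$S=\{p\in H_0(\mathrm{div}):\ p(x)\in[-\beta,\beta]^d\text{ a.e.}\}.$$

The difficulty is to show that the supremum in (1.2) does not increase when $S_0$ is enlarged to $S$. In [10] this is argued by projecting unconstrained smooth approximations onto $S$. The projections need not be smooth or compactly supported, so that step is incomplete.

Two complete routes are in the literature. The first uses the constrained density theorem of Hintermüller and Rautenberg [12] for Lipschitz domains, which is developed further in [11, 13]. Recent accounts such as [14, section 2.1] quote a density theorem and then invoke Fenchel duality. The second route, taken by Bredies and Holler [4, proof of Proposition 7], approximates $u$ instead of $p$; see also [9]. It needs strict approximation of $BV$ functions, together with $L^2$ convergence, by functions smooth up to the boundary. The usual proof of that fact combines an interior approximation by an infinite partition of unity [2, Theorem 3.9] with a second approximation at the boundary.

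The proof below needs only a boundary approximation, the single formula (2.2). It requires no estimate and no rescaling to restore the constraints. We use no duality theorem, no property of $BV$ beyond definition (1.2), and no prior density result for $H_0(\mathrm{div})$. The tools are a finite partition of unity, continuity of translations in $L^2$, mollification, and the existence of minimizers for coercive convex problems in Hilbert space.

The ingredients have precedents. Translating first and gluing afterwards is the order used for unconstrained Sobolev functions in [7, section 5.3.3], and a related gluing appears for convex functionals in [15]. For denoising, identity (2.6) is the known formula for the primal-dual gap [3, section 4.4], [14, Lemma 2.1]. Recovering $u$ from a projection is familiar from [5]. On Lipschitz domains the density statement itself should be credited to [12], which treats more general constraints and whose proof we have not compared with ours line by line. Our contribution is the short argument obtained by combining these ideas.

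Section 2 contains the whole proof of the predual theorem. Sections 3 and 4 are supplements, treating the regularized problems of [10] and a domain on which the theorem fails.

We now fix notation. The formula $|v|_B^2=(v,B^{-1}v)$ defines an equivalent norm on $L^2(\Omega)$. The Hilbert space $H(\mathrm{div};\Omega)$ consists of the $L^2$ fields with divergence in $L^2$, with the graph norm. Its closed subspace $H_0(\mathrm{div})$ is defined by

$$(p,\nabla\varphi)+(\operatorname{div}p,\varphi)=0\quad\text{for all }\varphi\in H^1(\Omega). \tag{1.4}$$

On a Lipschitz domain the left-hand side defines the normal trace [8, Chapter I], so (1.4) is precisely the condition $p\cdot n=0$ of [10]. Clearly $S_0\subset S$. Taking $\varphi\in C_0^\infty(\mathbb R^d)$ in (1.4) shows that the zero extension of $p\in H_0(\mathrm{div})$ lies in $H(\mathrm{div};\mathbb R^d)$.

The *Fenchel dual* of $\inf_p\,\mathcal F(p)+\mathcal G(\Lambda p)$ is, by definition [6], the problem

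$$\sup_u\ -\mathcal F^*(\Lambda^*u)-\mathcal G^*(-u),$$

where $\mathcal F^*$ and $\mathcal G^*$ are the convex conjugates.

## 2. The Fenchel predual.

The box constrained problem is

$$\min_{p\in S}\ J(p):=\frac12|\operatorname{div}p+K^*f|_B^2. \tag{2.1}$$

As in [10], we write it in the form above with $\Lambda=-\operatorname{div}:H_0(\mathrm{div})\to L^2(\Omega)$, with $\mathcal G(v)=\frac12|v-K^*f|_B^2$, and with $\mathcal F$ equal to $0$ on $S$ and $+\infty$ elsewhere.

**PROPOSITION 2.1.** *If $\Omega$ is bounded and open with continuous boundary, then $S_0$ is dense in $S$ in the norm of $H_0(\mathrm{div})$.*

*Proof.* Extend $p\in S$ by zero. Then $p\in H(\mathrm{div};\mathbb R^d)$, and its values still lie in the box $[-\beta,\beta]^d$. Cover $\partial\Omega$ by sets $U_1,\dots,U_m$ as in (1.3), and let $e_j$ be the unit vector in the $x_d$-direction of $U_j$. Add $U_0=\Omega$ and $e_0=0$. Choose nonnegative $\theta_j\in C_0^\infty(U_j)$ with $\sum_j\theta_j=1$ on $\overline\Omega$, and for $t>0$ put

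$$p_t(x)=\sum_{j=0}^m\theta_j(x)\,p(x-te_j). \tag{2.2}$$

*Support.* The $j$th term vanishes outside the compact set $\operatorname{supp}\theta_j\cap(\overline\Omega+te_j)$. For small $t$ this set lies in $\Omega$. This is clear for $j=0$. For $j\ge1$, any point $x$ of the set has $x-te_j\in\overline\Omega\cap U_j$, so $x_d-t\ge g(x')$, and hence $x\in\Omega$.

*Constraints.* For a.e. $x\in\Omega$, the vector $p_t(x)$ is a convex combination of points of the box, so it lies in the box.

*Convergence.* Translations commute with $\operatorname{div}$ and are continuous in $L^2$, so $p(\cdot-te_j)\to p$ in $H(\mathrm{div};\mathbb R^d)$ as $t\to0$. Multiplication by $\theta_j$ is bounded on this space, since $\operatorname{div}(\theta_jq)=\theta_j\operatorname{div}q+\nabla\theta_j\cdot q$. Therefore $p_t\to\sum_j\theta_jp=p$.

Finally, fix a small $t$ and let $\rho_\varepsilon\ge0$ be a standard mollifier. Averaging preserves the box, so $\rho_\varepsilon*p_t\in S_0$ for small $\varepsilon$. These fields converge to $p_t$ in $H(\mathrm{div};\mathbb R^d)$ as $\varepsilon\to0$. ∎

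**THEOREM 2.2.** *Let $\Omega$ be bounded and open with continuous boundary, and let $B$ have a bounded inverse.*

(a) *The Fenchel dual of (2.1) is (1.1). More precisely,*

$$-\mathcal F^*(\Lambda^*u)-\mathcal G^*(-u)=\tfrac12|f|^2-E(u)\quad\text{for all }u\in L^2(\Omega).$$

(b) *Both problems have solutions, the solution of (1.1) is unique, and there is no duality gap: $\min_SJ=\frac12|f|^2-\min E$.*

(c) *Elements $u^*\in L^2(\Omega)$ and $p^*\in S$ solve (1.1) and (2.1), respectively, if and only if*

$$Bu^*=\operatorname{div}p^*+K^*f, \tag{2.3}$$

$$\langle(-\operatorname{div})^*u^*,\,q-p^*\rangle_{H_0(\mathrm{div})^*,H_0(\mathrm{div})}\le0\quad\text{for all }q\in S. \tag{2.4}$$

This contains [10, Theorem 2.2].

*Proof.* Let $Q(u)=\frac12|Ku-f|^2+\frac\alpha2|u|^2-\frac12|f|^2=\frac12(Bu,u)-(u,K^*f)$. For $u,w\in L^2(\Omega)$, expanding the square on the right gives

$$Q(u)+\mathcal G(-w)-(u,w)=\tfrac12|Bu-w-K^*f|_B^2. \tag{2.5}$$

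The right-hand side has minimum zero over $w$. Hence $\mathcal G^*(-u)=\sup_w\{(u,w)-\mathcal G(-w)\}=Q(u)$. By Proposition 2.1 and (1.2),

$$\mathcal F^*(\Lambda^*u)=\sup_{q\in S}\,(u,-\operatorname{div}q)=\beta\int_\Omega|Du|,$$

where the value $+\infty$ is allowed. This proves (a).

Add the last equality to (2.5) with $w=\operatorname{div}p$. For all $u\in L^2(\Omega)$ and $p\in S$ we obtain

$$E(u)+J(p)-\tfrac12|f|^2=\tfrac12|Bu-\operatorname{div}p-K^*f|_B^2+\sup_{q\in S}\,\big(u,-\operatorname{div}(q-p)\big). \tag{2.6}$$

Both terms on the right are nonnegative, the second because $q=p$ is allowed. The first vanishes exactly when $(u,p)$ satisfies (2.3), and the second exactly when it satisfies (2.4).

It remains to find one pair for which both vanish. The functional $J$ is convex and continuous, and $S$ is nonempty, closed, and convex. The sublevel sets of $J$ in $S$ are bounded, because the box controls $|p|$ and $J$ controls $|\operatorname{div}p|$. Thus (2.1) has a solution $\bar p$. Put $\bar u=B^{-1}(\operatorname{div}\bar p+K^*f)$, so that (2.3) holds. For $q\in S$, minimality gives

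$$0\le\frac{d}{ds}J\big(\bar p+s(q-\bar p)\big)\Big|_{s=0}=\big(\bar u,\operatorname{div}(q-\bar p)\big),$$

which is (2.4).

Consequently $E(u)+J(p)$ has minimum $\frac12|f|^2$ on $L^2(\Omega)\times S$, attained exactly at the pairs satisfying (2.3) and (2.4). A pair minimizes this sum if and only if $u$ minimizes $E$ and $p$ minimizes $J$. This proves (c) and all of (b) except uniqueness. Applying (c) with $p^*=\bar p$ shows that every solution of (1.1) equals $\bar u$. ∎

The Lagrange multiplier of [10, Corollary 2.3] can now be read off.

**COROLLARY 2.3.** *Under the assumptions of Theorem 2.2, let $u^*$ and $p^*$ solve (1.1) and (2.1), and put $\lambda^*=(-\operatorname{div})^*u^*$. Then*

$$\operatorname{div}^*B^{-1}(\operatorname{div}p^*+K^*f)+\lambda^*=0,\qquad\langle\lambda^*,q-p^*\rangle\le0\quad\text{for all }q\in S.$$

*Proof.* The equation follows by applying $\operatorname{div}^*B^{-1}$ to (2.3). The inequality is (2.4). ∎

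*Remark 1.*

- The order of operations in (2.2) matters. If one localizes first and translates afterwards, the weights become $\theta_j(x-te_j)$. Their sum may exceed one, and the excess must then be estimated and removed by rescaling.

- The proofs are unchanged if the box is replaced, in both $S_0$ and $S$, by the closed ball of radius $\beta$ of any norm. The Euclidean ball gives the isotropic total variation.

- Boundedness of $\Omega$, which is tacit in [10], is needed only for attainment in (2.1). For unbounded $\Omega$, begin the proof of Proposition 2.1 by replacing $p$ with $\eta(\cdot/R)p$, where $\eta\in C_0^\infty(\mathbb R^d)$, $0\le\eta\le1$, and $\eta=1$ near $0$. These fields lie in $S$ and converge to $p$ as $R\to\infty$. The partition of unity is then needed only on the part of $\overline\Omega$ within distance one of their support.

  In Theorem 2.2, let $\bar w$ minimize $|w+K^*f|_B$ over the $L^2$ closure of $\operatorname{div}S$, and put $\bar u=B^{-1}(\bar w+K^*f)$. Then $(\bar u,\operatorname{div}q-\bar w)\ge0$ for all $q\in S$. If $p_n\in S$ and $\operatorname{div}p_n\to\bar w$, the right-hand side of (2.6) at $(\bar u,p_n)$ therefore tends to zero. Thus $E(\bar u)+\inf_SJ=\frac12|f|^2$, and (c) follows as before. The minimizer $\bar u$ is unique because $E$ is strictly convex.

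## 3. Convergence of the regularized problems.

In this section $\Omega$ is a bounded connected Lipschitz domain and $\gamma>0$. Let $P_{\rm div}$ be the $L^2$-orthogonal projection onto the divergence-free fields of $H_0(\mathrm{div})$, and set

$$J_\gamma(p)=J(p)+\frac\gamma2|P_{\rm div}p|^2,\qquad\|p\|^2=|\operatorname{div}p|_B^2+\gamma|P_{\rm div}p|^2.$$

We first check that $\|\cdot\|$ is an equivalent norm on $H_0(\mathrm{div})$. By (1.4), the range of $P_{\rm div}$ is the orthogonal complement of $\nabla H^1(\Omega)$, and $\nabla H^1(\Omega)$ is closed by Poincaré's inequality. Hence $p-P_{\rm div}p=\nabla\varphi$ with $\varphi$ of mean zero, and

$$|\nabla\varphi|^2=(p,\nabla\varphi)=-(\operatorname{div}p,\varphi)\le C|\operatorname{div}p|\,|\nabla\varphi|.$$

This gives the equivalence.

Since $J_\gamma-\frac12\|\cdot\|^2$ is continuous and affine, $J_\gamma$ has a unique minimizer $p^\gamma$ on $S$. Its multiplier is $\lambda^\gamma=-J_\gamma'(p^\gamma)$. With $\Pi$ denoting pointwise projection onto the box, the regularized problem of [10, section 3] is

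$$\min_{p\in H_0^1(\Omega)^d}\ J_\gamma(p)+R_c(p),\qquad R_c(p)=\frac1{2c}|\nabla p|^2+\frac c2|p-\Pi p|^2,\quad c>0. \tag{3.1}$$

The objective is continuous, coercive, and strictly convex. Let $p_c$ be its minimizer, and let $\lambda_c=c(p_c-\Pi p_c)$. The next result recovers [10, Theorem 3.1], where the multipliers are shown to converge weakly.

**THEOREM 3.1.** *Let $\Omega$ be a bounded connected Lipschitz domain, let $B$ have a bounded inverse, and let $\gamma>0$. As $c\to\infty$, we have $p_c\to p^\gamma$ strongly in $H_0(\mathrm{div})$ and $\lambda_c\to\lambda^\gamma$ strongly in $H^{-1}(\Omega)^d$.*

*Proof.* For $q\in S_0$, minimality gives

$$J_\gamma(p_c)+R_c(p_c)\le J_\gamma(q)+\frac1{2c}|\nabla q|^2.$$

Taking $q=0$ shows that $\|p_c\|$ and $R_c(p_c)$ are bounded. In particular, $|p_c-\Pi p_c|\to0$ and $c^{-1}|\nabla p_c|\to0$. Letting $c\to\infty$ for general $q$ and using Proposition 2.1 gives $\limsup J_\gamma(p_c)\le J_\gamma(p^\gamma)$.

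A weak limit of a sequence $p_{c_n}$ with $c_n\to\infty$ is also the weak $L^2$ limit of $\Pi p_{c_n}$, so it belongs to $S$. By weak lower semicontinuity it minimizes $J_\gamma$ on $S$, and so it equals $p^\gamma$. Thus $p_c\rightharpoonup p^\gamma$ and $J_\gamma(p_c)\to J_\gamma(p^\gamma)$. It follows that $\|p_c\|\to\|p^\gamma\|$, and the convergence is strong. The Euler equation of (3.1) now gives

$$\lambda_c=c^{-1}\Delta p_c-J_\gamma'(p_c)\to-J_\gamma'(p^\gamma)\quad\text{in }H^{-1}(\Omega)^d.\qquad∎$$

## 4. A domain on which the theorem fails.

Condition (1.3) was used only to locate the support of $p_t$. The following example shows that it cannot simply be omitted. The example is modeled on the linear sets of positive length that are removable for $H^1$; see [1, 16]. That unconstrained density need not imply constrained density in general was already shown in [12].

**PROPOSITION 4.1.** *Let $\beta=1$. There exist a bounded connected open set $\Omega\subset\mathbb R^2$, a field $p\in S$ in the $H(\mathrm{div};\Omega)$-closure of $C_0^\infty(\Omega)^2$, and $u\in L^2(\Omega)$ such that*

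$$(u,-\operatorname{div}p)>\int_\Omega|Du|.$$

*Proof.* Let $\Omega_0=(0,1)\times(-1,1)$, and fix $\chi\in C_0^\infty(-1,1)$ equal to one near $0$. For $n\ge1$, let $g_n$ be smooth and $1$-periodic, with mean one and support in $A_n=\mathbb Z+(0,2^{-n-1})$. Let $h_n$ be a periodic primitive of $g_n-1$. For a positive integer $N_n$, the field

$$q_n(x,y)=\Big(-h_n(N_nx)\,\chi'(N_ny),\ \ 1+\big(g_n(N_nx)-1\big)\chi(N_ny)\Big)$$

is smooth and divergence free. It is bounded independently of $N_n$ and equals $(0,1)$ for $|y|\ge1/N_n$. We may therefore choose $N_n$ so large that $q_n\to(0,1)$ in $L^2(\Omega_0)^2$.

The set $G=\bigcup_n\{x\in(0,1):N_nx\in A_n\}$ is open and nonempty, and its length is at most $\frac12$. Define the connected open set

$$\Omega=\{(x,y)\in\Omega_0:\ y\ne0\text{ or }x\in G\}.$$

Choose $\zeta\in C_0^\infty(\Omega_0)$ with $0\le\zeta\le1$ and $\int_0^1\zeta(x,0)\,dx>\frac12$. Near the line $y=0$ we have $q_n=(0,g_n(N_nx))$, so $\zeta q_n\in C_0^\infty(\Omega)^2$. Since $\operatorname{div}(\zeta q_n)=\nabla\zeta\cdot q_n$, these fields converge in $H(\mathrm{div};\Omega)$ to $p=(0,\zeta)$. Hence $p\in S$.

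Let $u$ be the characteristic function of $\{y>0\}$. Every $v\in S_0$ satisfies

$$(u,-\operatorname{div}v)=\int_Gv_2(x,0)\,dx\le\frac12,$$

whereas $(u,-\operatorname{div}p)=\int_0^1\zeta(x,0)\,dx>\frac12$. ∎

On this domain Proposition 2.1 and Theorem 2.2(a) both fail, even if $H_0(\mathrm{div})$ is redefined as the closure of the test fields. An argument based only on the density of unconstrained test fields therefore cannot prove either statement.

## 5. Conclusions.

On bounded open sets with continuous boundary, the predual theorem follows from two formulas. The convex combination (2.2) moves the support of a feasible field into the domain while keeping its values in the box. The identity (2.6) then gives strong duality, the solution of the total variation problem, and the optimality relations together. The boundary enters only in the first step, and section 4 shows that every proof must use it somewhere.
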